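# Containment of CRPQs with Stars of Label Sets: ExpSpace-Hardness for DAGs over Three Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Containment of Conjunctive Regular Path Queries (CRPQs) is known to be ExpSpace-complete even if every atom is a single label or the Kleene star of a set of labels. The known proof needs directed cycles in both queries, and it was left open whether they are necessary. We show that they are not. The problem is ExpSpace-complete over three labels when both queries are DAGs, the left one is a single undirected cycle with one starred atom, and the right one has treewidth two. For the same fragment, we prove that containment is PSpace-complete if the left query has no undirected cycle, and coNExpTime-complete over two labels. We also settle the open cases in which only the left query has stars of sets. Containment is then $\Pi_2^p$-complete if the atoms on the right are sets of labels, and PSpace-complete if they are single labels and stars of single labels.

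## 1 Introduction

Queries over graph-structured knowledge bases usually combine pattern matching with navigation. Conjunctive regular path queries (CRPQs) are the standard model for this combination. Many methods for simplifying such queries rest on a test for *containment*, which asks whether the answers of $Q_1$ are always among the answers of $Q_2$. For CRPQs this test is ExpSpace-complete (Florescu et al., 1998; Calvanese et al., 2000).

The regular expressions found in query logs are mostly very plain (Bonifati et al., 2019). Figueira et al. (2020) therefore studied CRPQs whose atoms are single labels ($a$), sets of labels ($A$), or their Kleene closures ($a^*$ and $A^*$). Their main theorem says that containment is ExpSpace-hard already for CRPQ$(a,A^*)$. The reduction uses twelve labels and directed cycles in both queries, and they bound the treewidth of its queries by nine. They closed with two questions:

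- What is the complexity if one of the queries is a path or a DAG?
- What is the complexity of containment of CRPQ$(a,A^*)$ in CRPQ$(A)$, and in CRPQ$(a,a^*)$?

**Contribution.** We strengthen their main theorem and answer both questions.

1. Containment for CRPQ$(a,A^*)$ is ExpSpace-complete for *two DAGs over three labels*. Ignoring directions, the left query is a single cycle, and only one of its atoms has a star. The right query has treewidth two.
2. That one undirected cycle is necessary. If the right query is in CRPQ$(A,A^*)$ and no starred atom of the left query lies on an undirected cycle, then containment is in PSpace. The left query may use arbitrary regular expressions here.
3. The third label is necessary unless coNExpTime = ExpSpace. Over two labels, containment for CRPQ$(a,A^*)$ is coNExpTime-complete.
4. Containment of CRPQ$(a,A^*)$ in CRPQ$(A)$ is $\Pi_2^p$-complete, and its containment in CRPQ$(a,a^*)$ is PSpace-complete. So these two right-hand fragments behave differently, although both give PSpace-completeness against unrestricted left queries.

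**Organization.** Section 2 fixes notation and Section 3 summarizes the results. Sections 4–6 treat right-hand queries with increasingly powerful stars. Section 7 shows the limits of the ExpSpace lower bound. Sections 8 and 9 discuss earlier work and open problems.

## 2 Preliminaries

A **knowledge base** is a finite directed graph with labeled edges. A **CRPQ** is a conjunction of **atoms** $x\,R\,y$, where $x,y$ are variables and $R$ is a regular expression, together with a tuple of distinguished variables. It is **Boolean** if this tuple is empty. An **embedding** maps variables to nodes so that, for each atom $x\,R\,y$, some path from the image of $x$ to the image of $y$ spells a word of $R$. We call such a path a **witness**. The answers of a query are the images of its distinguished tuple under embeddings. We write $Q_1\subseteq Q_2$ if, on every knowledge base, each answer of $Q_1$ is an answer of $Q_2$.

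A **canonical model** of $Q_1$ is obtained by choosing a word for each atom from its language and replacing the atom by a fresh path that spells this word. If the word is empty, the endpoints are identified. The nodes that come from variables are the **hubs**. Embeddings of $Q_2$ into a canonical model are always required to map the distinguished tuple of $Q_2$ to that of $Q_1$. It is standard that $Q_1\not\subseteq Q_2$ if and only if $Q_2$ fails to embed into some canonical model of $Q_1$ (Calvanese et al., 2000). We call such a model a **counterexample**.

**Example.** Consider the Boolean queries $Q_1 = x\,a(a+b)^*b\,y$ and $Q_2 = x\,ab\,y$. Every word that begins with $a$ and ends with $b$ has the factor $ab$, so $Q_1\subseteq Q_2$. Where $Q_2$ embeds depends on the canonical model. ∎

We name fragments by the expressions they allow. Here $a$ stands for a single label, $A$ for a nonempty set $a_1+\dots+a_k$, and $a^*$, $A^*$ for their closures. We write $a^+$ for $aa^*$. Within these fragments, a concatenation abbreviates a path of atoms with fresh variables. All claims about shapes refer to the query with its abbreviations expanded.

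A query is also a directed multigraph on its variables. It is a **DAG** if it has no directed cycle and a **path** if it is one directed path. It is a **forest** if it has no undirected cycle, where loops and parallel atoms count as cycles. An atom on no undirected cycle is a **bridge**.

## 3 Main Results

Table 1 shows how the complexity of containment for CRPQ$(a,A^*)$ depends on the shapes of the queries.

| | $Q_2$ path or forest | $Q_2$ DAG | $Q_2$ arbitrary |
|---|---|---|---|
| $Q_1$ path or forest | PSpace | **PSpace** (7.1) | **PSpace** (7.1) |
| $Q_1$ DAG | PSpace | **ExpSpace** (6.1) | **ExpSpace** (6.1) |
| $Q_1$ arbitrary | PSpace | **ExpSpace** (6.1) | ExpSpace |

*Table 1. Deciding $Q_1\subseteq Q_2$ for CRPQ$(a,A^*)$. All entries are completeness results. New entries are in bold, with the number of the theorem.*

The first column follows from earlier work. Containment is in PSpace if the right query is tree-shaped (Calvanese et al., 2001; see Figueira et al., 2020, Section 8), and a forest can be tested one component at a time. Language inclusion for concatenations of factors $a$ and $A^*$ is PSpace-hard (Martens et al., 2009). This is containment of two paths with distinguished endpoints.

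Table 2 covers all pairs of fragments, with no restriction on shapes.

| left \ right | $a$ | $A$ | $(a,a^*)$, $(A,a^*)$ | $(a,A^*)$, $(A,A^*)$ |
|---|---|---|---|---|
| $a$ | NP | NP | NP | NP |
| $A$, $(a,a^*)$, $(A,a^*)$ | $\Pi_2^p$ | $\Pi_2^p$ | $\Pi_2^p$ | $\Pi_2^p$ |
| $(a,A^*)$, $(A,A^*)$ | $\Pi_2^p$ | $\boldsymbol{\Pi_2^p}$ (4.2) | **PSpace** (5.3) | ExpSpace |

*Table 2. Containment between fragments. All entries are completeness results. For those not in bold, see Figueira et al. (2020).*

Our completeness theorems use three known bounds.

- **(K1)** Containment of CRPQ in CRPQ is in ExpSpace (Florescu et al., 1998; Calvanese et al., 2000).
- **(K2)** Containment of CRPQ$(a,a^*)$ in CRPQ$(a)$ is $\Pi_2^p$-hard (Figueira et al., 2020, Theorem 5.1).
- **(K3)** Containment of CRPQ in CRPQ$(A,a^*)$ is in PSpace (Figueira et al., 2020, Theorem 5.5).

## 4 No Transitive Closure on the Right

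Inside a long path, a connected query of CRPQ$(A)$ looks for one pattern $P=B_0\cdots B_m$, where each $B_i$ is a set of labels. A word **avoids** $P$ if it has no factor in $P$. We show that if two words can be joined while avoiding $P$, then a short word joins them.

**Lemma 4.1.** *Let $B_0,\dots,B_m\subseteq A$ and $u,w,v\in A^*$ with $|u|,|v|>m$. If $uwv$ avoids $P=B_0\cdots B_m$, then so does $uw'v$ for some $w'\in A^*$ of length at most $(m+1)(m^3+m)$.*

*Proof.* Since $uwv$ avoids $P$, not all $B_i$ equal $A$. If $B_0=A$, we can delete $B_0$ together with the first letter of $u$. The same holds for $B_m$ and the last letter of $v$. So assume $B_0\ne A\ne B_m$. If $m=0$, take $w'=\varepsilon$. Now let $m\ge1$.

Scan a word from left to right. Just before position $q$, a position $p\in[q-m,q-1]$ is *alive* if the letters at $p,\dots,q-1$ form a word of $B_0\cdots B_{q-p-1}$. The *state* is the set $S\subseteq\mathbb Z_m$ of residues of alive positions. Suppose we now read $\sigma$ at residue $x=q\bmod m$. This completes an occurrence of $P$ exactly if $x\in S$ and $\sigma\in B_m$. Otherwise we call the step *legal*, and it has two effects:

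- it removes $x-d$ from the state for each $0<d<m$ with $\sigma\notin B_d$;
- afterwards, $x$ is in the state if and only if $\sigma\in B_0$.

A legal step stays legal from a smaller state, and the result is again no larger. We may therefore replace a state by a superset at any time. Accordingly, "reaching $S$" will mean reaching a subset of $S$ by legal steps.

Let $D=\{d: 0<d<m,\ B_d\neq A\}$. By a *coset* we mean a coset of the subgroup of $\mathbb Z_m$ generated by $D$. A step at residue $x$ inspects and changes only the coset of $x$. We use three operations.

*Waiting.* Read a letter outside $B_m$ if $x\in S$, and a letter outside $B_0$ otherwise. This advances the residue and reaches $S$ again.

*Sliding.* Let $y\in S$, $d\in D$ and $y+d\notin S$. Wait for residue $y+d$ and read a letter outside $B_d$. This reaches $(S\setminus\{y\})\cup\{y+d\}$ with at most $m$ letters.

*Rearranging.* Let $\Gamma$ be a coset and $T\subseteq\Gamma$ with $|T|\ge|S\cap\Gamma|$. Then at most $|\Gamma|^2$ slides reach $(S\setminus\Gamma)\cup T$. Indeed, while some $y\in S\cap\Gamma$ is outside $T$, there is a $z\in T\setminus S$. The arcs $x\to x+d$ with $d\in D$ make $\Gamma$ strongly connected, so there is a simple path from $y$ to $z$. Slide the last element of $S$ on this path to $z$, the previous one to the place just vacated, and so on. This replaces $y$ by $z$ in fewer than $|\Gamma|$ slides.

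Let $S_t$ be the state after $u$ and the first $t$ letters of $w$. Starting from $S'=S_0$, we go through $t=1,\dots,|w|$ and build $w'$. We maintain a reached state $S'$ with
$$|S'\cap\Gamma|\le\min_{s\le t}|S_s\cap\Gamma|\quad\text{for every coset }\Gamma .$$
Let $\Gamma$ be the coset of the residue of step $t$. If this step does not lower the minimum for $\Gamma$, we do nothing. Otherwise we rearrange $S'\cap\Gamma$ into $S_{t-1}\cap\Gamma$, wait for the residue of step $t$, and read the $t$-th letter of $w$. This reaches $(S'\setminus\Gamma)\cup(S_t\cap\Gamma)$ and restores the invariant. The minima drop at most $m$ times in total, and each drop costs at most $m^3+m$ letters.

Finally, we rearrange every coset into its part of $S_{|w|}$ and wait for the residue at which $v$ starts in $uwv$. This costs at most $m^3+m$ more letters. From there, reading $v$ is legal. ∎

**Theorem 4.2.** *Containment of CRPQ$(A,A^*)$ in CRPQ$(A)$ is $\Pi_2^p$-complete, and so is containment of CRPQ$(a,A^*)$ in CRPQ$(A)$.*

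*Proof.* Hardness follows from (K2). For the upper bound it suffices to find a counterexample of polynomial size, since we can guess it and verify it in coNP.

Let $K$ be a counterexample and let $Q_2$ have $n$ atoms. Some connected component $C$ of $Q_2$ does not embed into $K$. Consider an $A^*$-atom of $Q_1$ whose word is longer than $2n$, and write this word as $uwv$ with $|u|=|v|=n$. We replace $w$ by a word $w'$ chosen as follows.

If $C$ has a distinguished variable, or embeds into no directed path, let $w'=\varepsilon$. Otherwise the variables of $C$ have unique levels $0,\dots,m+1$, with $m<n$, such that each atom goes up one level. Let $B_i$ be the intersection of $A$ with the sets of all atoms leaving level $i$. Then $C$ embeds into a word over $A$ exactly if that word has a factor in $B_0\cdots B_m$. So $uwv$ avoids this pattern, and we take $w'$ from Lemma 4.1.

The resulting canonical model $K'$ has polynomial size. Suppose $C$ embeds into $K'$. Its image is connected and has at most $n$ edges. If the image contains a hub, it meets each modified path only in a prefix of $u$ and a suffix of $v$, of total length at most $n$. Then the same subgraph occurs in $K$, which is impossible. If the image contains no hub, it lies inside one path. This is impossible for an unmodified path by the choice of $C$, and for a modified path by the choice of $w'$. ∎

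## 5 Simple Transitive Closures on the Right

Stars of single labels change the picture. We show that they let a query evaluate any propositional formula on a word. This construction is also the basis of Section 6.

A **cell** is a word in $a^+b^+$. Its **value** is 0 if it contains exactly one $a$, and 1 otherwise. A **strip** is a directed path that spells
$$b\;C_0\,C_1\cdots C_{\ell}\,C_{\ell+1}\;a$$
for cells $C_i$. It **carries** the string $\beta_1\cdots\beta_\ell$ of the values of $C_1,\dots,C_\ell$.

A **mark** is a node with an incoming $b$-edge and an outgoing $a$-edge. We number the marks of a strip $0,\dots,\ell+2$, so that $C_i$ lies between marks $i$ and $i+1$. A variable $x$ is **marked** if the query contains atoms $x'\,b\,x$ and $x\,a\,x''$ with fresh $x',x''$. A query **holds** at given nodes if it has an embedding that sends its displayed variables to these nodes.

**Lemma 5.1.** *From a formula $\varphi(X_1,\dots,X_N)$ over $\wedge,\vee,\neg$ one can compute in polynomial time a query $\mathrm{Test}_\varphi(x)$ in CRPQ$(a,a^*)$ over $\{a,b\}$, with $x$ marked, such that:*

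1. *In a strip carrying $\beta_1\cdots\beta_\ell$, it holds at mark $i$ if and only if $i+N\le\ell$ and $\beta_{i+1}\cdots\beta_{i+N}$ satisfies $\varphi$.*
2. *It is a connected DAG of treewidth at most two without parallel atoms. It is a union of directed paths, each of which starts or ends at a marked variable.*

*Proof.* All variables below are marked, except $o$ and those hidden in concatenations. We use four queries. The last column says when they hold at marks $u=i$ and $v=j$.

| query | definition | holds if and only if |
|---|---|---|
| $\mathrm{Step}^d(u,v)$ | $u\,(a^+b^+)^d\,v$ | $j=i+d$ |
| $\mathrm{Near}(u,v)$ | $u\,a^*b^*\,v$ | $j\in\{i,i+1\}$ |
| $\mathrm{Long}(u,v)$ | $u\,a^+b^*a^+b^*\,v$ | $j=i+2$, or $j=i+1$ and $C_i$ has value 1 |
| $\mathrm{Short}(u,v)$ | $u\,ab^*\,o\ \wedge\ v\,a^*\,o$ | $j=i$, or $j=i+1$ and $C_i$ has value 0 |

For $d=0$, Step identifies its two variables. The first three rows follow because the word between two marks is a sequence of cells. For Short there are two cases. If $b^*$ matches the empty word, then $o$ is the successor of mark $i$, which forces $j=i$. Otherwise $C_i$ has only one $a$ and $o$ is entered by a $b$-edge, which forces $v=o$ and $j=i+1$.

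Push all negations in $\varphi$ to the variables. Using fresh auxiliary variables each time, define
$$
\begin{aligned}
G_{X_d}(x,y)&=\mathrm{Step}^{d+1}(x,v)\wedge \mathrm{Step}^{d-1}(y,u)\wedge \mathrm{Long}(u,v),\\
G_{\neg X_d}(x,y)&=\mathrm{Step}^{d}(x,u)\wedge \mathrm{Step}^{d}(y,v)\wedge \mathrm{Short}(u,v),\\
G_{\psi\wedge\chi}(x,y)&=G_\psi(x,y)\wedge G_\chi(x,y),\\
G_{\psi\vee\chi}(x,y)&=G_\psi(x,z)\wedge G_\chi(z,y)\wedge \mathrm{Near}(x,y).
\end{aligned}
$$
The idea is that $y$ may stay at $x$, and may advance by one mark if the formula is true. Precisely, every subformula $\psi$ satisfies:

- (a) If $G_\psi(i,j)$ holds, then $j\in\{i,i+1\}$.
- (b) If $i+N\le\ell+1$, then $G_\psi(i,i)$ holds.
- (c) If $i+N\le \ell$, then $G_\psi(i,i+1)$ holds if and only if $\beta_{i+1}\cdots\beta_{i+N}$ satisfies $\psi$.

We argue by induction. In $G_{X_d}(i,j)$ we have $u=j+d-1$ and $v=i+d+1$. So Long holds exactly if $j=i$, or $j=i+1$ and $C_{i+d}$ has value 1. In $G_{\neg X_d}(i,j)$ we have $u=i+d$ and $v=j+d$, and the same holds with value 0. The bounds in (b) and (c) ensure that these marks exist.

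Conjunction is immediate. For a disjunction, (a) follows from Near, and (b) follows by taking $z=i$. For (c), property (a) gives $z\in\{i,i+1\}$. For either value of $z$, one of the two subqueries holds by (b) and the other tests its disjunct by (c).

Now let
$$\mathrm{Test}_\varphi(x)=G_\varphi(x,y)\wedge\mathrm{Step}^1(x,y)\wedge\mathrm{Step}^{N+2}(x,z).$$
The last conjunct says $i+N\le\ell$, so claim 1 follows from (c).

For claim 2, ignore the pendant atoms that mark variables. The query of a literal consists of two directed paths, from $x$ and from $y$, to a common end. The other $G_\psi$ arise by series and parallel composition. By induction, each $G_\psi$ is a series-parallel network between $x$ and $y$, is a DAG, has no directed path from $y$ to $x$, and has no single atom joining $x$ and $y$. Adding $\mathrm{Step}^1(x,y)$ preserves this. Series-parallel networks have treewidth at most two, also with pendant paths attached. The last part of claim 2 is visible from the table. ∎

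**Runs.** A **record** is a string $\rho=e_1\cdots e_r$ of $r\geq1$ bits. Its **block** is
$$\langle\rho\rangle=110\,e_10\,e_20\cdots e_r0,$$
of length $L=2r+3$. A **system** consists of records $\rho_I,\rho_F$ and a propositional formula $\mathrm{Next}(\rho,\rho')$. A **run** is a sequence $\rho_I=\rho_1,\dots,\rho_k=\rho_F$ with $k\ge3$ in which consecutive records satisfy Next. Its **code** is $\langle\rho_1\rangle\cdots\langle\rho_k\rangle$.

Let $\mathrm{Loc}$ be a formula of polynomial size on $2L$ bits that says: the bits begin with $11$, but are not of the form $\langle\rho\rangle\langle\rho'\rangle$ with $\mathrm{Next}(\rho,\rho')$. A **candidate** is a string $\langle\rho_I\rangle w\langle\rho_F\rangle$ with $w\in\{0,1\}^+$.

**Lemma 5.2.** *A candidate is the code of a run if and only if none of its factors of length $2L$ satisfies* Loc.

*Proof.* Within a block, an occurrence of $11$ can begin only at the first position, whatever follows the block. This gives the "only if" direction.

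Conversely, suppose no factor satisfies Loc. By induction from the left, the candidate is $\langle\rho_1\rangle\cdots\langle\rho_k\rangle\gamma$, where $\rho_1=\rho_I$, consecutive records satisfy Next, and $|\gamma|<L$. The suffix $\langle\rho_F\rangle$ begins with $11$ at a position of $\langle\rho_k\rangle$, hence at its first position. So $\gamma=\varepsilon$ and $\rho_k=\rho_F$. Finally, $k\ge3$ because $w\neq\varepsilon$. ∎

Let $[\rho]$ be the word obtained from $\langle\rho\rangle$ by the substitution $0\mapsto ab$, $1\mapsto aab$. Put
$$E=b\cdot ab\cdot[\rho_I]\cdot a(a+b)^*b\cdot[\rho_F]\cdot ab\cdot a .$$
The words of $a(a+b)^*b$ are exactly the nonempty sequences of cells. So every word of $E$ spells a strip, and the strings carried by these strips are exactly the candidates.

**Theorem 5.3.** *Containment of CRPQ$(a,A^*)$ in CRPQ$(a,a^*)$ is PSpace-complete. Hardness holds for Boolean queries over two labels where $Q_1$ is a path with one starred atom and $Q_2$ is a DAG of treewidth two.*

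*Proof.* The upper bound is (K3). It is PSpace-hard to decide whether a system has a run: take as records the configurations of a polynomial-space machine with a unique accepting configuration, which may repeat. Let $Q_1=s\,E\,f$ and $Q_2=\mathrm{Test}_{\mathrm{Loc}}(x)$, both Boolean. By Lemmas 5.1 and 5.2, a counterexample exists if and only if the system has a run. ∎

## 6 Transitive Closures of Sets in DAGs

We now prove the main theorem.

**Theorem 6.1.** *Containment of CRPQ$(a,A^*)$ in CRPQ$(a,A^*)$ is ExpSpace-complete, even for Boolean queries over three labels such that*

- *$Q_1$ is a DAG with one starred atom, and its undirected graph is a single cycle;*
- *$Q_2$ is a DAG of treewidth two without parallel atoms.*

Lemma 5.1 evaluates a formula at one position. To compare two distant positions we need a disjunction between a test here and a test there. We obtain it by letting the query choose which of its cycles winds around the cycle of $Q_1$.

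**Disjunction at a distance.** Fix a system with block length $L$. A **ring** consists of three disjoint strips $S_0,S_1,S_2$ and three more edges. The strip $S_i$ leads from $s_i$ to $f_i$, and for each $i$ there is an $a$-edge from $s_{i+1}$ to $f_i$, with indices modulo 3:
$$s_0\xrightarrow{\;S_0\;}f_0\xleftarrow{\;a\;}s_1\xrightarrow{\;S_1\;}f_1\xleftarrow{\;a\;}s_2\xrightarrow{\;S_2\;}f_2\xleftarrow{\;a\;}s_0 .$$
Both $S_1$ and $S_2$ spell $b(aab)^{2L+2}a$, so they carry $1^{2L}$.

No edge enters an $s_i$ and no edge leaves an $f_i$. Hence a ring is a DAG, and its marks are those of its strips. A directed path that starts or ends at a mark stays in the strip of that mark. By Lemma 5.1(2), every embedding of $\mathrm{Test}_\varphi$ stays within one strip, so Lemma 5.1(1) applies in rings as well.

For marked $x,y,z$ and unmarked $u,v$, define
$$
\begin{aligned}
\mathrm{Hop}(x,y)&=x\,(a+b)^*\,u\ \wedge\ v\,a^*\,u\ \wedge\ v\,(a+b)^*\,y,\\
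\mathrm{Hop}^2(x,y)&=\mathrm{Hop}(x,z)\wedge\mathrm{Hop}(z,y).
\end{aligned}
$$

**Lemma 6.2.** *Let $x\in S_i$ and $y\in S_j$ be marks of a ring. If $j=i$, each of $\mathrm{Hop}(x,y)$ and $\mathrm{Hop}^2(x,y)$ holds if and only if $x\le y$. If $j\ne i$, then $\mathrm{Hop}^2(x,y)$ holds, and $\mathrm{Hop}(x,y)$ holds if and only if $j=i+1$.*

*Proof.* In an embedding of Hop, the node $u$ lies in $S_i$, at or after $x$. Suppose the $a$-path from $v$ to $u$ lies in $S_i$. It cannot use the $b$-edge entering $x$, so $v$ and $y$ lie in $S_i$, at or after $x$. Otherwise the $a$-path is the edge from $s_{i+1}$ to $f_i$, and $y\in S_{i+1}$. Conversely, the two cases are realized by $u=v=x$ and by $(u,v)=(f_i,s_{i+1})$. The claims on $\mathrm{Hop}^2$ follow, since two hops can reach both other strips but cannot go around the ring. ∎

Let $\varphi,\psi$ be formulas on at most $2L$ bits that are true when all bits are 1. With fresh marked variables $p,q$, define
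$$
\begin{aligned}
\mathrm{Or}_{\varphi,\psi}(x,y)={}&\mathrm{Hop}(x,p)\wedge\mathrm{Hop}^2(p,x)\wedge\mathrm{Test}_\varphi(p)\\
{}\wedge{}&\mathrm{Hop}^2(y,q)\wedge\mathrm{Hop}(q,y)\wedge\mathrm{Test}_\psi(q)\ \wedge\ \mathrm{Hop}(q,p).
\end{aligned}
$$

**Lemma 6.3.** *For marks $x,y$ of $S_0$, the query $\mathrm{Or}_{\varphi,\psi}(x,y)$ holds if and only if $\mathrm{Test}_\varphi(x)$ or $\mathrm{Test}_\psi(y)$ holds.*

*Proof.* By Lemma 6.2, the hops between $x$ and $p$ say that $p=x$ or $p\in S_1$. The hops between $y$ and $q$ say that $q=y$ or $q\in S_2$. The conjunct $\mathrm{Hop}(q,p)$ excludes the combination $p\in S_1$, $q\in S_2$. So $p=x$ or $q=y$, and the corresponding test holds.

Conversely, if $\mathrm{Test}_\varphi(x)$ holds, take $p=x$ and let $q$ be mark 0 of $S_2$. If $\mathrm{Test}_\psi(y)$ holds, take $q=y$ and let $p$ be mark 0 of $S_1$. ∎

**Comparing two records.** A formula on two records is **split** if it has the form
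$$\mathrm{Bad}(\rho,\rho')=\bigwedge_h\big(\varphi_h(\rho)\vee\psi_h(\rho')\big).$$
An equivalence $\varphi(\rho)\leftrightarrow\psi(\rho')$ can be written with two such clauses. Conjunctions of split formulas are split. By distributivity, the disjunction of two split formulas has a split form of polynomial size. We always include the two trivial clauses $(\mathit{true}\vee\mathit{false})$ and $(\mathit{false}\vee\mathit{true})$.

Given Bad, define $\varphi'_h$ on $2L$ bits and $\psi'_h$ on $L$ bits by
$$
\begin{aligned}
\varphi'_h&=\mathrm{Loc}\ \vee\ \big(X_1\wedge X_2\wedge\varphi_h(X_4,X_6,\dots,X_{2r+2})\big),\\
\psi'_h&=X_1\wedge X_2\wedge\big(X_3\vee\psi_h(X_4,X_6,\dots,X_{2r+2})\big).
\end{aligned}
$$
Both are true when all bits are 1, because Loc is. Put
$$\mathrm{Err}(x,y)=\bigwedge_h\mathrm{Or}_{\varphi'_h,\psi'_h}(x,y).$$

**Lemma 6.4.** *Consider a ring in which $S_0$ carries a candidate of length $\ell$.*

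1. *If the candidate is not the code of a run, there is a mark $x\le\ell-2L$ of $S_0$ such that $\mathrm{Err}(x,y)$ holds for all marks $y$ of $S_0$.*
2. *Suppose it is the code of a run $\rho_1,\dots,\rho_k$, and let $m_i$ be mark $(i-1)L$ of $S_0$. For marks $x,y$ of $S_0$, $\mathrm{Err}(x,y)$ holds if and only if $x=m_i$ and $y=m_j$ for some $i<k$ and $j\le k$ with $\mathrm{Bad}(\rho_i,\rho_j)$.*

*Moreover,* Err *together with a fresh directed path from $x$ to $y$ is a DAG of treewidth two without parallel atoms.*

*Proof.* In case 1, Lemma 5.2 gives a mark $x$ at which $\mathrm{Test}_{\mathrm{Loc}}$ holds. Then every $\mathrm{Test}_{\varphi'_h}$ holds at $x$, and Lemma 6.3 applies.

In case 2, no factor satisfies Loc, the factor $111$ does not occur, and $11$ occurs only at the beginning of a block. So $\mathrm{Test}_{\varphi'_h}$ holds exactly at the marks $m_i$ with $i<k$ and $\varphi_h(\rho_i)$. Likewise, $\mathrm{Test}_{\psi'_h}$ holds exactly at the marks $m_j$ with $j\le k$ and $\psi_h(\rho_j)$. By Lemma 6.3, the two trivial clauses force $x=m_i$ and $y=m_j$ for some $i<k$ and $j\le k$. The other clauses then express $\mathrm{Bad}(\rho_i,\rho_j)$.

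For the shape, the hops of one Or query form a series-parallel network between $x$ and $y$. It has two paths between $x$ and $p$, one between $p$ and $q$, and two between $q$ and $y$. These networks and the fresh path are composed in parallel. The tests and the marking atoms are attached at single variables, so the treewidth is two. Each hop has three atoms, so no parallel atoms arise.

The atoms of a hop are oriented $\to\,\leftarrow\,\to$ and its inner variables have degree two. So no directed cycle uses an atom of a hop. Every cycle that avoids the hops lies within one test, and tests are DAGs. ∎

*Proof of Theorem 6.1.* The upper bound is (K1). For the lower bound we use tilings. An instance consists of a set $T$ of tiles, relations $H,V\subseteq T^2$, tiles $t_I,t_F$, and $n\ge1$ in unary. A *tiling* is a matrix over $T$ with $2^n$ columns, first entry $t_I$ and last entry $t_F$, whose horizontal neighbors are in $H$ and whose vertical neighbors are in $V$. Deciding whether a tiling exists is ExpSpace-hard (see van Emde Boas, 1997). We may require an even number of rows. Indeed, the rows in the standard reduction are configurations of a Turing machine, and the parity of its running time can be fixed.

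*The system.* Records encode triples $(g,z,t)$ with a color $g\in\{0,1\}$, a column $0\le z<2^n$, and $t\in T\cup\{\bot\}$. A record *ends a row* if $z=2^n-1$. Let $\rho_I=(0,2^n-1,\bot)$ and $\rho_F=(0,2^n-1,t_F)$. The formula $\mathrm{Next}((g,z,t),(g',z',t'))$ says that $t'\in T$ and one of the following holds:

- $z'=z+1$, $g'=g$ and $(t,t')\in H$;
- $z=2^n-1$, $z'=0$, $g'\ne g$, and if $t=\bot$ then $t'=t_I$.

We regard $\rho_I$ as a row of its own. The remaining records of a run list a matrix with an even number of rows that satisfies all conditions except possibly $V$. Every such matrix arises in this way. Let
$$\mathrm{Bad}\ =\ (g=g')\ \vee\ \big(z=z'\ \wedge\ t\neq\bot\ \wedge\ (t,t')\notin V\big).$$
This has a split form of polynomial size, since $(t,t')\notin V$ is the conjunction of the clauses $t\ne t_1\vee t'\ne t_2$ for $(t_1,t_2)\in V$.

*The queries.* The third label $c$ is meant to separate rows. The query $Q_1$ is a ring in which $S_0$ is replaced by the expression
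$$b\cdot acb\cdot[\rho_I]\cdot a(a+b+c)^*b\cdot[\rho_F]\cdot acb\cdot a .$$
Let $\mathrm{Err}^c$ arise from Err by replacing each single-label atom $\sigma$ by $\sigma c^*$ and each starred atom $A^*$ by $(A+c)^*$. Put
$$Q_2=\mathrm{Err}^c(x,y)\ \wedge\ x\,R\,y,\qquad R=(a+b)^*\,c\,\big((a+c)^*(b+c)^*\big)^L\,(a+b)^* .$$
Passing from Err to $\mathrm{Err}^c$ only relabels and subdivides atoms. By Lemma 6.4, both queries therefore have the required shape. They are computable in polynomial time.

Let $K$ be a canonical model of $Q_1$. Contracting its $c$-edges gives a ring $K^\circ$ in which $S_0$ carries a candidate. Every embedding of $\mathrm{Err}^c$ into $K$ projects to an embedding of Err into $K^\circ$. Conversely, identify each node of $K^\circ$ with the last node of the $c$-path contracted to it. Then every embedding of Err into $K^\circ$ extends to an embedding of $\mathrm{Err}^c$ into $K$.

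Under this identification, the word of $K$ between consecutive marks is in $a(a+c)^*b(b+c)^*$. This gives the following fact.

> $(\ast)$ Let $x<y$ be marks of $S_0$. If the word between them contains $c$, and all its $c$'s lie within $L$ consecutive cells, then $x\,R\,y$ holds.

If the candidate is the code of a run $\rho_1,\dots,\rho_k$, then for $i<k$ we call the part of $K$ between $m_i$ and $m_{i+1}$ *stretch $i$*. It consists of $L$ cells. Stretch 1 always contains a $c$, from the first factor $acb$ of $Q_1$.

*If there is a tiling, then $Q_1\not\subseteq Q_2$.* Let $\rho_1,\dots,\rho_k$ be its run. Choose $[\rho_2]\cdots[\rho_{k-1}]$ as the word for $a(a+b+c)^*b$. Then insert one $c$ after the first letter of $[\rho_i]$ whenever $1<i<k$ and $\rho_i$ ends a row. In the resulting model $K$, stretch $i$ contains one $c$ if $\rho_i$ ends a row, and none otherwise. The only other $c$ is in the last cell. No $c$-edge touches a mark.

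Any two $c$'s in $K$ are separated by at least $2L$ factors $ba$. Any two $c$'s in a word of $R$ are separated by fewer than $L$ such factors. So each $R$-path in $K$ contains exactly one $c$, and in particular lies between $s_0$ and $f_0$.

Suppose $Q_2$ embeds into $K$. By Lemma 6.4(2), $x=m_i$ and $y=m_j$ with $\mathrm{Bad}(\rho_i,\rho_j)$. Because of the $R$-path, $i<j$ and exactly one of $\rho_i,\dots,\rho_{j-1}$ ends a row. Thus $\rho_i$ and $\rho_j$ lie in consecutive rows and have different colors. Then Bad says that they are vertical neighbors violating $V$, a contradiction.

*If there is no tiling, then $Q_1\subseteq Q_2$.* Let $K$ be any canonical model. Suppose first that its candidate is not the code of a run. Take $x$ from Lemma 6.4(1). Let $y$ be the first later mark such that a $c$ occurs between $x$ and $y$. It exists because the last cell contains a $c$. By $(\ast)$, $Q_2$ embeds.

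Now suppose the candidate is the code of a run $\rho_1,\dots,\rho_k$. By $(\ast)$ and Lemma 6.4(2), it suffices to find $i<j$ with $\mathrm{Bad}(\rho_i,\rho_j)$ such that exactly one of the stretches $i,\dots,j-1$ contains $c$. There are three cases.

1. Some stretch $i$ contains $c$ although $\rho_i$ does not end a row. Take $j=i+1$. The two colors are equal.
2. Case 1 fails, and some $\rho_h$ with $h<k$ ends a row although stretch $h$ contains no $c$. Take the least such $h$. Then $h>1$, so there is a greatest $i<h$ such that $\rho_i$ ends a row. Take $j=h+1$. Among the stretches $i,\dots,h$, exactly stretch $i$ contains $c$. The records $\rho_i$ and $\rho_j$ are two rows apart, so their colors are equal.
3. Otherwise a stretch contains $c$ exactly if its record ends a row. Since the run does not describe a tiling, some vertical neighbors $\rho_i,\rho_{i+2^n}$ with $i>1$ violate $V$. Take $j=i+2^n$.

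In each case $Q_2$ embeds into $K$. ∎

## 7 Forests and Two Labels

We show that the complexity drops if the cycle of $Q_1$ or the third label is taken away.

**Theorem 7.1.** *Containment of $Q_1\in$ CRPQ in $Q_2\in$ CRPQ$(A,A^*)$ is PSpace-complete if every atom of $Q_1$ that contains a star is a bridge. In particular, it is PSpace-complete if $Q_1$ is a path or a forest. Hardness holds for CRPQ$(a,A^*)$.*

Hardness is Theorem 5.3. For the upper bound, we summarize a word by polynomially many bits.

Let $X$ be the set of variables of $Q_2$ and let $w=w_1\cdots w_m$ be nonempty. Let $P_w$ be the path on nodes $0,\dots,m$ that spells $w$, with loops at $0$ and $m$ for all labels of the two queries. We define a digraph $D_w$ on $X\times\{1,\dots,m\}$, where $(x,i)$ stands for "$x$ is mapped to a node $\ge i$". Its arcs are:

1. $(x,i+1)\to(x,i)$ for all $x$ and $i<m$;
2. $(x,i)\to(y,i)$ for each atom $x\,A\,y$ or $x\,A^*\,y$ and all $i$;
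3. $(y,i)\to(x,i)$ for each such atom and all $i$ with $w_i\notin A$;
4. $(x,i)\to(y,i+1)$ and $(y,i+1)\to(x,i)$ for each atom $x\,A\,y$ and all $i<m$.

The sets closed under arcs of kind 1 are the sets $U_g=\{(x,i): g(x)\ge i\}$ for maps $g:X\to\{0,\dots,m\}$. Closure under kinds 2 and 3 says that $g(x)\le g(y)$ and that all labels between these nodes are in $A$. Given this, closure under kind 4 says that $g(y)=g(x)+1$ or $g(x)=g(y)\in\{0,m\}$. Hence the closed sets of $D_w$ are exactly the sets $U_g$ for embeddings $g$ of the body of $Q_2$ into $P_w$.

The **type** $\tau(w)$ is the reachability relation of $D_w$ restricted to columns 1 and $m$, viewed as a relation on $X\times\{\mathrm{first},\mathrm{last}\}$. Appending a letter $\sigma$ adds one column, which is connected only to the previous last column. So $\tau(w\sigma)$ is computable from $\tau(w)$ and $\sigma$ in polynomial time.

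**Lemma 7.2.** *Let $K,K'$ be canonical models of $Q_1$ that differ only in the nonempty words $w,w'$ chosen for one bridge. If $\tau(w)=\tau(w')$ and $Q_2$ embeds into $K$, then $Q_2$ embeds into $K'$.*

*Proof.* Delete the edges and inner nodes of the path of $w$ from $K$. Let $K_R$ be the connected component of its last node, and let $K_L$ be the rest. As the atom is a bridge, its first node is in $K_L$. Collapsing $K_L$ to $0$ and $K_R$ to $|w|$ is a homomorphism from $K$ to $P_w$. So an embedding $h$ into $K$ gives an embedding $g$ into $P_w$. Let $X_L=g^{-1}(0)$ and $X_R=g^{-1}(|w|)$.

The sets $X_L$ and $X_R$ can be read off the first and last columns of $U_g$. A subset of these two columns is the restriction of a closed set exactly if it is closed under $\tau(w)$. Since the types agree, there is an embedding $g'$ into $P_{w'}$ with $g'^{-1}(0)=X_L$ and $g'^{-1}(|w'|)=X_R$. Define $h'$ as $h$ on $X_L\cup X_R$ and as $g'$ elsewhere. Distinguished variables are mapped to hubs, so they keep their images.

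Consider an atom from $x$ to $y$. If both variables are in $X_L$, or both are in $X_R$, its witness avoids the bridge and is still present in $K'$. Otherwise $x\notin X_R$ and $y\notin X_L$, because $g(x)\le g(y)$. The witness then consists of a part in $K_L$ if $x\in X_L$, the subpath from $g(x)$ to $g(y)$, and a part in $K_R$ if $y\in X_R$. Replace the middle part by the subpath from $g'(x)$ to $g'(y)$. Its labels are allowed by the atom. If the atom has no star, the outer parts are empty and both middle parts are single edges. So $h'$ is an embedding. ∎

*Proof of Theorem 7.1.* For each starred atom of $Q_1$, consider the deterministic automaton whose state after a nonempty word $w$ consists of $\tau(w)$ and the set of states that an NFA for the atom reaches on $w$. Its states have polynomial size, and its transitions are computable in polynomial time.

For each such state $\theta$, let $w_\theta$ be the lexicographically least among the shortest words reaching it. This word has at most exponential length. By Savitch's theorem, polynomial space suffices to test whether one state leads to another in exactly $d$ steps, with $d$ in binary. So the length of $w_\theta$ and any of its letters can be computed in polynomial space.

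By Lemma 7.2, if there is a counterexample, there is one in which every starred atom is given $\varepsilon$ or some $w_\theta$. The other atoms have words of length at most $|Q_1|$. We enumerate all these choices, storing $\theta$ in place of $w_\theta$. In each resulting model, nodes have names of polynomial length and edges are decidable in polynomial space. We can therefore try all maps from $X$ to nodes, and check each atom by an edge test or a reachability test, in polynomial space. ∎

Over two labels, every starred set is either a singleton or the whole alphabet. This limits the length of a smallest counterexample.

**Theorem 7.3.** *For queries over two labels, containment of CRPQ in CRPQ$(A,A^*)$ is coNExpTime-complete. Hardness holds for Boolean queries of CRPQ$(a,A^*)$ with the shapes of Theorem 6.1.*

*Proof. Lower bound.* Deciding whether there is a tiling with exactly $2^n$ rows is NExpTime-hard (see van Emde Boas, 1997). Use records $(e,z,t)$ with a row number $e$, a column number $z$ and a tile $t$. Let $\rho_I=(0,0,t_I)$ and $\rho_F=(2^n-1,2^n-1,t_F)$. The formula Next moves to the next entry in row-by-row order, requires $t'\in T$, and checks $H$ within rows. Let Bad say that $e'=e+1$, $z'=z$ and $(t,t')\notin V$. It has a split form of polynomial size, since each bit of $e+1$ is given by a small formula in $e$.

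Let $Q_1$ be a ring in which $S_0$ is replaced by the expression $E$ of Section 5, and let
$$Q_2=\mathrm{Err}(x,y)\ \wedge\ x\,(a+b)^*\,bab\,(a+b)^*\,y .$$
The factor $bab$ occurs in neither $S_1$ nor $S_2$, so $x$ and $y$ must be mapped into $S_0$. If there is a tiling, the code of its run gives a counterexample by Lemma 6.4(2).

Suppose there is no tiling, and take any canonical model. If its candidate is not the code of a run, take $x$ from Lemma 6.4(1) and let $y$ be the last mark of $S_0$. The last cell is $ab$, so $bab$ occurs between them. Otherwise $\mathrm{Bad}(\rho_i,\rho_j)$ holds for some $i<j$, and we take $x=m_i$ and $y=m_j$. The third bit of $\langle\rho_i\rangle$ is 0, so again $bab$ occurs between them. In both cases $Q_2$ embeds.

*Upper bound.* Let $Q_2$ have $n$ atoms, and let every atom of $Q_1$ have an NFA with at most $s$ states. Take a counterexample $K$ whose words have minimal total length. Let $w$ be one of these words, with an accepting computation of its NFA.

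Suppose we cut a loop out of this computation and obtain a nonempty word $w'$. By minimality, $Q_2$ embeds into the resulting model. Fix an embedding and shortest witnesses. The following situation is then impossible:

> $(\dagger)$ The word $w$ arises from $w'$ by replacing one edge with a path, and every atom whose witness uses this edge is starred and allows all labels of that path.

Indeed, under $(\dagger)$ the embedding would carry over to $K$.

First, $w$ has no factor $\sigma^{n+s+1}$. Otherwise, cut a loop of length at most $s$ out of this factor. At least $n+1$ of its edges remain, so one of them is used by no unstarred atom. Replacing that edge with a suitable power of $\sigma$ gives $(\dagger)$.

Second, let $d=2n(n+s)+1$. We claim that $|w|<s2^d+d$. Otherwise two positions of $w$ have the same NFA state and are followed by the same $d$ letters. Cut out the loop between them. Then $w'$ is covered by a prefix of $w$ and a suffix of $w$ that overlap in $d$ edges. In particular, $w'$ has no factor $\sigma^{n+s+1}$ either.

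A shortest witness of an atom $\sigma^*$ repeats no node. So it meets the path of $w'$ in at most two intervals, each of at most $n+s$ edges. Hence the atoms other than $(a+b)^*$ use fewer than $d$ edges of this path in total, and they miss some edge of the overlap. The part of $w'$ before this edge is a prefix of $w$, and the part after it is a suffix of $w$. This gives $(\dagger)$ again.

So $K$ has at most exponential size. We can guess it and try all maps from the variables of $Q_2$ to its nodes in exponential time. Thus non-containment is in NExpTime. ∎

## 8 Related Work

The closest work is that of Figueira et al. (2020), from which we take the fragments and the two questions. Section 6 adapts one of their ideas: auxiliary variables are forced to agree with a position of the tiling unless they are parked where all tests succeed. They implement this with self-loops and a backward edge on the left, and with directed cycles on the right. Our ring and hop queries achieve it without directed cycles.

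Simulating a disjunction by shifting a pattern against padding also appears in Miklau and Suciu (2004) for tree patterns and in Martens et al. (2009) for simple regular expressions. Björklund et al. (2008) use related shifts to compare distant positions with conjunctive queries over trees. Lemma 5.1 is in this tradition.

Reductions from exponential corridor tiling to CRPQ containment go back to Calvanese et al. (2000). With unrestricted regular expressions, ExpSpace-hardness holds even for a single atom on the left and parallel atoms on the right (Figueira, 2020). Theorem 7.1 therefore depends on the restriction of the right-hand expressions. Figueira (2020) also shows that, with unrestricted expressions, a class of query shapes has containment in PSpace exactly if it has bounded bridgewidth. Deutsch and Tannen (2001) studied other restrictions on expressions.

Behind the digraph $D_w$ is the fact that simple atoms define relations on a word that are closed under minimum and maximum. Such closure properties are a known source of tractable evaluation (Gutjahr et al., 1992; Jeavons and Cooper, 1995; Gottlob et al., 2006). Our types are crossing tables in the style of Shepherdson (1959).

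Later work on CRPQs with restricted expressions has addressed semantic treewidth (Figueira and Morvan, 2022), boundedness (Figueira et al., 2024) and minimization (Figueira et al., 2025). We know of no earlier answer to the two questions settled here.

## 9 Conclusions and Further Work

The ExpSpace-hardness of containment for CRPQ$(a,A^*)$ does not depend on directed cycles. It does need undirected cycles in both queries, and on the left a single one through a starred atom suffices. Three labels are enough, while two give coNExpTime-completeness. Table 2 now gives the complexity for every pair of the six fragments. Two questions remain.

- Our right-hand queries have many undirected cycles. Which classes of right-hand shapes give containment in PSpace for CRPQ$(A,A^*)$? The answer may be more generous than bounded bridgewidth.
- The proof of Theorem 7.1 uses that a witness crosses a bridge in one direction only. Does the theorem extend to queries with inverse labels?

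## References

Björklund, H., Martens, W., and Schwentick, T. (2008). Optimizing conjunctive queries over trees using schema information. In *MFCS*.

Bonifati, A., Martens, W., and Timm, T. (2019). Navigating the maze of Wikidata query logs. In *WWW*.

Calvanese, D., De Giacomo, G., Lenzerini, M., and Vardi, M. Y. (2000). Containment of conjunctive regular path queries with inverse. In *KR*.

Calvanese, D., De Giacomo, G., Lenzerini, M., and Vardi, M. Y. (2001). View-based query answering and query containment over semistructured data. In *DBPL*.

Deutsch, A. and Tannen, V. (2001). Optimization properties for classes of conjunctive regular path queries. In *DBPL*.

Figueira, D. (2020). Containment of UC2RPQ: the hard and easy cases. In *ICDT*, LIPIcs 155, 9:1–9:18.

Figueira, D., Godbole, A., Krishna, S., Martens, W., Niewerth, M., and Trautner, T. (2020). Containment of simple conjunctive regular path queries. In *KR*. Also arXiv:2003.04411. Theorem numbers refer to the KR version.

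Figueira, D., Krishna, S., Mishra, O. S., and Padmanabha, A. (2024). Boundedness for unions of conjunctive regular path queries over simple regular expressions. arXiv:2407.20782.

Figueira, D. and Morvan, R. (2022). Semantic tree-width and path-width of conjunctive regular path queries. arXiv:2212.01679.

Figueira, D., Morvan, R., and Romero, M. (2025). Minimizing conjunctive regular path queries. In *PODS*. Also arXiv:2504.00612.

Florescu, D., Levy, A., and Suciu, D. (1998). Query containment for conjunctive queries with regular expressions. In *PODS*.

Gottlob, G., Koch, C., and Schulz, K. U. (2006). Conjunctive queries over trees. *Journal of the ACM* 53(2).

Gutjahr, W., Welzl, E., and Woeginger, G. (1992). Polynomial graph-colorings. *Discrete Applied Mathematics* 35(1).

Jeavons, P. and Cooper, M. (1995). Tractable constraints on ordered domains. *Artificial Intelligence* 79(2).

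Martens, W., Neven, F., and Schwentick, T. (2009). Complexity of decision problems for XML schemas and chain regular expressions. *SIAM Journal on Computing* 39(4), 1486–1530.

Miklau, G. and Suciu, D. (2004). Containment and equivalence for a fragment of XPath. *Journal of the ACM* 51(1).

Shepherdson, J. C. (1959). The reduction of two-way automata to one-way automata. *IBM Journal of Research and Development* 3(2).

van Emde Boas, P. (1997). The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker.
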